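# The Stability of Adaptive Metropolis without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Metropolis tunes a random-walk sampler by fitting its proposal covariance to the points that the sampler has already produced. When Haario, Saksman and Tamminen introduced it in 2001, they added $\varepsilon I$ to the fitted covariance to prevent collapse, and left open whether the algorithm is valid with $\varepsilon=0$. We prove that it is, in every dimension, for a class of targets that includes all log-concave densities and all finite Gaussian mixtures. The fitted covariance and the sample averages converge almost surely at rate $\widetilde O(n^{-1/2})$. To our knowledge, validity was previously known only for the one-dimensional Laplace distribution. The proof treats the sampler as a retraining loop and uses a pathwise stability argument resembling that of Farina and Perdomo. It combines this with the observation that retraining preserves volume.

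## 1 Introduction

A Metropolis sampler works well when its proposals have the shape of the target distribution. That shape is rarely known in advance, so Adaptive Metropolis (AM) [HST01] learns it from the sampler's own history.

This creates a feedback loop. A covariance that is too thin in some direction produces samples that barely move in that direction, and these samples may make the next covariance thinner still. General convergence theorems exclude this by altering the algorithm: they add $\varepsilon I$, mix in a fixed proposal, or reset the covariance. Each alteration brings in an external scale and breaks the affine invariance of the method.

Haario, Saksman and Tamminen saw no collapse in experiments and expected $\varepsilon=0$ to work, but their proof required $\varepsilon>0$. Vihola [Vih11] put the question in the title of a paper: *Can the Adaptive Metropolis algorithm collapse without the covariance lower bound?* His results for the unaltered algorithm on proper targets are one-dimensional. As far as we know, the question has remained open even for a Gaussian target in the plane.

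We answer it for a broad class of targets, viewing the sampler as a retraining loop, as in performative prediction. Farina and Perdomo [FP26] show that a learner trained on data it influences can be analyzed without contraction or continuity. Its regret guarantee holds along every path, and a martingale turns this into a stability guarantee for the mixture of its iterates. We prove a guarantee of this kind for AM, and then show that collapsing covariances would violate it.

### 1.1 Contributions

Let $\pi$ be a probability density on $\mathbb R^d$, let $\Omega=\{\pi>0\}$, and fix $h>0$. For $\Sigma\succ0$, the Metropolis kernel $P_\Sigma(x,\cdot)$ proposes $y\sim N(x,h\Sigma)$ and moves there with probability $\min\{1,\pi(y)/\pi(x)\}$.

**Definition 1.** Fix numbers $\beta_n\in[\frac n{n+1},1]$. *Unregularized AM* starts at a time $n_0\ge1$ from $X_{n_0},m_{n_0}\in\Omega$ and $A_{n_0}\succ0$. For $n\ge n_0$ it sets $\Sigma_n=A_n/n$, draws $X_{n+1}\sim P_{\Sigma_n}(X_n,\cdot)$, and updates
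$$\Delta_n=X_{n+1}-m_n,\qquad m_{n+1}=m_n+\frac{\Delta_n}{n+1},\qquad A_{n+1}=A_n+\beta_n\Delta_n\Delta_n^\top. \tag{1}$$

The choice $\beta_n=\frac n{n+1}$ gives the empirical covariance, with the initial values counted as $n_0$ observations. The choice $\beta_n=1$ gives the recursion of [SV10, Vih11] with weights $1/n$. We call $(m_n,\Sigma_n)$ the *model* at time $n$.

**Theorem 1 (Informal).** *Suppose $\pi$ satisfies a Poincaré inequality and a mild local condition. From every start, unregularized AM has $\Sigma_n\to\mathrm{Cov}(\pi)$ almost surely. Its sample averages converge at rate $\widetilde O(n^{-1/2})$, and the law of $X_n$ converges to $\pi$.*

The proof has three ingredients.

1. **Stability.** Whatever the data, the models cannot keep underestimating the spread of their own samples unless $\det\Sigma_n$ grows.
2. **Volume preservation.** The update (1) preserves Lebesgue measure on the running sums. Adaptation therefore cannot steer the chain into very unlikely sets.
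3. **Escape.** A thin model does underestimate the spread of its samples, because the chain leaves the model's ellipsoid.

### 1.2 Related Work

**Adaptive MCMC.** The general theory requires the kernels to change slowly and to mix at a controlled rate [AM06, RR07]. For AM, the second requirement is usually met through a safeguard.

| Work | Safeguard | Targets with a law of large numbers |
|---|---|---|
| [HST01] | add $\varepsilon I$ | bounded density and support |
| [SV10] | add $\varepsilon I$ | super-exponential tails, regular contours |
| [Vih11] | fixed proposal component | super-exponential tails, regular contours |
| [Vih11] | none | Laplace, $d=1$ |
| This paper | none | Definition 2, every $d$ |

**Performativity and online learning.** Performative stability was defined in [PZMH20]. Lemma 1 resembles the stateful theorem in [FP26]. That theorem does not apply directly, since our loss is unbounded and we need a bound on every time interval. The log-determinant potential is standard in online learning [AW01, DH07].

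**Other tools.** Invariant product measures appear in the study of self-repelling diffusions [BG17]. Our use of one resembles the max-information arguments of [DFH+15]. We bound occupation times by the spectral method of [Gil98], and mixing by a weak Poincaré inequality [RW01, ALPW22].

## 2 Preliminaries and Technical Background

**Definition 2.** A density $\pi$ is *regular* if the following hold.

1. There is $C_P$ such that $\mathrm{Var}_\pi(g)\le C_P\int|\nabla g|^2d\pi$ for all smooth bounded $g$ with bounded gradient.
2. We have $-\log\pi=V+W+b$ for Borel functions, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex, $b$ is bounded, and
$$|W(x)-W(y)|\le C(1+|x|+|y|)^p|x-y|\quad\text{for some }C,p\ge0.$$

Regular densities may be multimodal, discontinuous, or confined to a convex set. We assume throughout that $\pi$ is regular. The closest earlier result is the following.

**Theorem 2 ([Vih11]).** *Let $d=1$ and $\beta_n=1$. If $\log\pi$ is uniformly continuous, then $\liminf\Sigma_n>0$ almost surely. If $\pi$ is a Laplace density, the strong law of large numbers holds for bounded functions.*

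Higher dimensions add a difficulty: a degenerate proposal can push the chain outward.

**Example 1.** Let $\pi$ be the standard Gaussian on $\mathbb R^2$. At $x$, propose $x+Zv$, where $Z\sim N(0,1)$ and $v$ is a unit vector. Each fixed $v$ gives a kernel that preserves $\pi$. If $v\perp x$, the move is accepted with probability $e^{-Z^2/2}$ and raises $|x|^2$ by $Z^2$. A rule that chooses $v\perp X_n$ at every step therefore sends the chain to infinity.

Drift arguments thus need a lower bound on $\Sigma_n$ to keep the chain near the bulk. But a lower bound on $\Sigma_n$ needs frequent acceptances, which may stop after a long excursion inflates the covariance. Volume preservation breaks this circle.

**Notation.** Write $\|v\|_\Sigma=|\Sigma^{-1/2}v|$, and let $\mathcal F_n$ be the history up to time $n$. Constants $c,C>0$ may depend on $\pi$, $h$ and the initial law. A sequence is *negligible* if it is $O(n^{-k})$ for every $k$.

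The Poincaré inequality implies $\pi(|x|>r)\le Ce^{-cr}$ [GM83]. Moving an affine minorant of $V$ into $W$, we may assume $V\ge0$. Define
$$r_n=\log^2(n+2),\qquad u_n=r_n^{-(p+2)},\qquad D_n=\{x:|x|\le r_n,\ V(x)\le r_n^{p+2}\}.$$
The sets $D_n$ are convex and increase to $\Omega$. They eventually contain any compact subset of $\operatorname{int}\Omega$.

At points with $|x|\le r_n$ outside $D_n$, the density is at most $\exp(Cr_n^{p+1}-r_n^{p+2})$. Hence $\pi(D_n^c)$ is negligible. Since $V((1-t)x+ty)\le V(x)+tV(y)$, there is also $c_0\in(0,1]$ such that
$$\pi((1-t)x+ty)\ge c_0\pi(x)\qquad(x,y\in D_n,\ 0\le t\le u_n). \tag{2}$$

Let $q_\Sigma(x,\cdot)$ be the proposal density. The Dirichlet form of $P=P_\Sigma$ on $L^2(\pi)$ is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\int e_f(x)\,dx,\qquad e_f(x)=\int(f(x)-f(z))^2\min\{\pi(x),\pi(z)\}\,q_\Sigma(x,z)\,dz.$$
The operator $P$ is self-adjoint, and $0\preceq P\preceq I$ [Bax05]. Positivity holds because the Gaussian kernel is positive semidefinite and $\min\{\pi(x),\pi(z)\}=\int_0^\infty 1\{\pi(x)>s\}1\{\pi(z)>s\}\,ds$.

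## 3 Performative Stability of Adaptive Metropolis

### 3.1 Stability under Arbitrary Responses

With $\beta_n=\frac n{n+1}$, update (1) is follow-the-leader for the Gaussian log loss $\log\det\Sigma+\|x-m\|_\Sigma^2$. The leader's average loss is $\log\det\Sigma_n+d$. As in the regret analysis of that algorithm, we telescope this quantity.

Set $L_n=\lceil r_n^3u_n^{-d}\rceil$ and
$$\Gamma_n=\log\det A_{n+L_n}-\log\det A_n\ge0.$$
Data that match the model give $\Gamma_n\approx dL_n/n$. We say that the model at time $n$ is *refuted* if $\Gamma_n\ge8dL_n/n$. Let $\rho_n$ be the probability of this event given $\mathcal F_n$. Divide time into blocks by $n_{j+1}=n_j+L_{n_j}$, and give block $j$ the weight $w_j=L_{n_j}/n_j$.

**Lemma 1.** *Apply update (1) to any adapted process $(X_n)$. There is an almost surely finite $\Xi\ge0$ such that, for all $i\le k$,*
$$d\sum_{j=i}^{k-1}w_j(8\rho_{n_j}-1)\le\log\det\Sigma_{n_k}-\log\det\Sigma_{n_i}+\Xi.$$

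**Proof.** Let $\xi_j$ indicate refutation at time $n_j$. On every path,
$$\log\det\Sigma_{n_{j+1}}-\log\det\Sigma_{n_j}=\Gamma_{n_j}-d\log(1+w_j)\ge dw_j(8\xi_j-1).$$
The terms $w_j(\xi_j-\rho_{n_j})$ are martingale differences, and $\sum_jw_j^2\le\sum_nL_n^2/n^2<\infty$. Their partial sums are therefore almost surely bounded. Summing over $j$ gives the claim. ∎

So over a long stretch in which the determinant does not grow, a model drawn from the weighted mixture is refuted with probability at most $1/8+o(1)$. The same potential controls how fast the kernel moves.

**Lemma 2.** *Condition on $\mathcal F_n$, and let $L/n\le\tau\le1$. Let $\kappa$ be the first $k\le n+L$ with $\log\det A_k-\log\det A_n>\tau$, or $n+L$ if there is none. Let $(X'_k)_{k\ge n}$ be the* frozen chain*, which starts at $X_n$ and has kernel $P_{\Sigma_n}$. The two chains can be coupled to agree through time $\kappa$, except with probability $CL\tau$.*

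**Proof.** For $n\le k<\kappa$, the eigenvalues of $A_n^{-1}A_k$ are at least $1$ and have product at most $e^\tau$. Also $n/k\ge e^{-\tau}$. Hence $e^{-\tau}\Sigma_n\preceq\Sigma_k\preceq e^\tau\Sigma_n$. By Pinsker's inequality, the two proposals from a common point are within $C\tau$ in total variation. Couple them maximally, use the same acceptance variable, and take a union bound. ∎

### 3.2 Retraining Preserves Volume

Put $s_n=nm_n$, and let $\lambda$ be Lebesgue measure on pairs $(s,A)$ with $A$ symmetric. It is convenient to randomize the initial state.

In a *reference start*, $n_0$ is arbitrary, $X_{n_0}\sim\pi$, and $(m_{n_0},A_{n_0})$ is independently uniform on a closed ball $\mathcal K$. We require $A\succ0$ on $\mathcal K$. We also require a closed ball $B\subset\operatorname{int}\Omega$ and a $\delta>0$ such that $B$ contains the $\delta$-ball around $m$ for every $(m,A)\in\mathcal K$.

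Call a measurable property of trajectories *asymptotic* if it is unaffected by deleting finitely many initial states, with time indices retained.

**Lemma 3.** *An asymptotic property that holds almost surely under every reference start holds almost surely from every start.*

**Proof.** Countably many balls $\mathcal K$ cover $\operatorname{int}\Omega\times\{A\succ0\}$, and $\partial\Omega$ is null. So at each time $n$, the property holds almost surely from $\pi\otimes\lambda$-almost every state with $m\in\Omega$ and $A\succ0$. By the Markov property, two facts now suffice.

*The chain accepts infinitely often.* Suppose it stays at $x$ from time $n$ on. Then $\Delta_k=\frac nk(x-m_n)$, so $A_k$ has a finite limit and $\Sigma_k$ is comparable to $I/k$. Fix a closed ball $B\subset\operatorname{int}\Omega$ and let $t=k^{-1/2}$. The proposal lands in $(1-t)x+tB$ with probability bounded away from zero. Apply (2) with a fixed $D_j$ containing $x$ and $B$. For large $k$, such a proposal is accepted with probability at least $c_0$. Staying forever thus has probability zero.

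*On the event of $k\ge d+2$ acceptances by time $n$, the state at time $n$ has a density.* Fix the acceptance times. The accepted points form a matrix $Y\in\mathbb R^{d\times k}$ with a Lebesgue density. We can write $\Delta_j=Yv_j+c_j$ with deterministic $v_j,c_j$.

At the step that accepts the $i$th point, $v_j$ has a $1$ in position $i$ and zeros after it. Thus $H=\sum_j\beta_jv_jv_j^\top\succ0$. Completing the square gives
$$A_n=A'+ZZ^\top,\qquad Z=(Y-Y')H^{1/2}O,$$
where $A',Y'$ are deterministic and $O$ is any orthogonal matrix.

The point $X_n$ is the last column of $Y$. Up to a constant, $s_n$ is a combination of all the columns with positive coefficients. These two combinations are linearly independent. We can therefore choose $O$ so that $(X_n,s_n)$ is an invertible affine function of the first two columns of $Z$.

Let $Z_*$ consist of the other $k-2\ge d$ columns. Null sets have null preimages under $Z_*\mapsto Z_*Z_*^\top$, because the corresponding Wishart law has a density. By Fubini's theorem, $(X_n,s_n,A_n)$ has a Lebesgue density. Since $X_n\in\Omega$, it also has a density with respect to $\pi\otimes\lambda$. ∎

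The next lemma allows the unlikely sets to depend on the current model.

**Lemma 4.** *Let $\mathcal B_n$ be Borel sets of triples $(x,m,\Sigma)$ such that $\epsilon_n=\sup_{m,\Sigma}\pi\{x:(x,m,\Sigma)\in\mathcal B_n\}$ is negligible. Under a reference start, almost surely $(X_n,m_n,\Sigma_n)\notin\mathcal B_n$ for all large $n$.*

**Proof.** We claim that, for one constant $C$ and all $n$,
$$\mathrm{Law}(X_n,s_n,A_n)\le C\,\pi\otimes\lambda,\qquad \mathrm{Law}(X_{n+1},s_n,A_n)\le C\,\pi\otimes\lambda. \tag{3}$$
The first bound holds at time $n_0$. It implies the second because every $P_\Sigma$ preserves $\pi$. For fixed $x$, the update
$$(s,A)\mapsto\big(s+x,\ A+\beta_n(x-s/n)(x-s/n)^\top\big)$$
is a bijection with Jacobian $1$. So the second bound at time $n$ implies the first at time $n+1$.

For an integer $J\ge1$, let $G_n^J$ be the event that $|X_k|\le Jk$ for all $k\le n$. On this event, $(s_n,A_n)$ lies in a fixed set of volume at most $C(J^2n^3)^N$, where $N=d+d(d+1)/2$. By (3),
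$$\Pr\big(G_n^J\setminus G_{n+1}^J\big)\le C(J^2n^3)^Ne^{-cJn}.$$
The sum over $n$ tends to zero as $J\to\infty$, and $\Pr(G^J_{n_0})\to1$. So almost surely, for some $J$, all the events $G_n^J$ hold.

Again by (3), the probability that $G_n^J$ holds and the state lies in $\mathcal B_n$ is at most $C(J^2n^3)^N\epsilon_n$. This is summable, so Borel–Cantelli applies for each $J$. ∎

Call a model $(m,\Sigma)$ *$n$-admissible* if
$$m\in D_n,\qquad \Sigma\preceq r_n^3I,\qquad \mathrm{vol}\{z\in D_n:\|z-m\|_\Sigma\le1\}\ge\frac{\sqrt{\det\Sigma}}{r_n}.$$
The last condition will keep the acceptance rate up, even near a corner of $\Omega$.

**Lemma 5.** *Under a reference start, almost surely, $X_n\in D_n$ and $(m_n,\Sigma_n)$ is $n$-admissible for all large $n$.*

**Proof.** Lemma 4 gives $X_n\in D_n$ eventually. For large $n$, the set $D_n$ then contains $B$ and all past points, and hence all past means. Thus $|\Delta_k|\le2r_n$ for $k<n$, which gives $\Sigma_n\preceq r_n^3I$.

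Let $\nu$ put mass $1/n$ on each of $X_{n_0+1},\dots,X_n$, and spread mass $n_0/n$ uniformly over the $\delta$-ball around $m_{n_0}$. It is supported in $D_n$ and has mean $m_n$. The matrices $n\,\mathrm{Cov}(\nu)$ obey (1) with coefficients $\frac k{k+1}\in[\beta_k/2,\beta_k]$ and a positive definite initial value. Hence $c\Sigma_n\preceq\mathrm{Cov}(\nu)\preceq C\Sigma_n$.

Change coordinates so that $m_n=0$ and $\Sigma_n=I$. Let $G$ be the intersection of $D_n$ with the unit ball. By convexity, $y/\max\{1,|y|\}\in G$ for $y\in D_n$. For every unit vector $v$,
$$c\le\mathbb E_\nu\langle v,y\rangle^2\le(1+\mathbb E_\nu|y|^2)\sup_{z\in G}\langle v,z\rangle^2\le C\sup_{z\in G}\langle v,z\rangle^2.$$
We can therefore choose $z_1,\dots,z_d\in G$, each at distance at least a constant from the span of the earlier ones. Together with $0$, they span a simplex in $G$ whose volume is at least a constant. This exceeds $1/r_n$ for large $n$. ∎

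### 3.3 Thin Models Are Refuted

Call a model *$n$-thin* if $\lambda_{\min}(\Sigma)\le u_n^4$. Let $R=8\sqrt d$, and define the model's ellipsoid as $E=\{x:\|x-m\|_\Sigma\le R\}$.

**Lemma 6.** *Let $(Y_k)$ be the stationary chain with kernel $P_\Sigma$. The probability that at least a quarter of $Y_1,\dots,Y_{L_n}$ lie in $E$ is negligible, uniformly over $n$-admissible, $n$-thin models.*

**Proof.** Take $n$ large and drop it from the notation. Put $E_0=E\cap D$ and $K=r^2u^{-d}$. We first prove that, for all $f\in L^2(\pi)$,
$$\int_{E_0}f^2d\pi\le\tfrac1{16}\|f\|_2^2+K\mathcal E(f). \tag{4}$$

Since the model is thin, some $y\in B\subset D$ has $\|y-m\|_\Sigma\ge\delta u^{-2}$. Set $t=3R/\|y-m\|_\Sigma$ and $M=\lceil2^{d+5}/c_0\rceil$. For large $n$ we have $Mt\le u\le\frac12$. Define
$$T_jx=(1-jt)x+jty,\qquad 1\le j\le M.$$
In the norm $\|\cdot\|_\Sigma$, the sets $T_jE$ lie in balls of radius $R$ whose centers are at least $3R$ apart. They are therefore disjoint. Each $T_j$ has Jacobian at least $2^{-d}$, and $\pi(T_jx)\ge c_0\pi(x)$ on $E_0$ by (2). Summing over $j$ shows that some $T=T_j$ satisfies
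$$\int_{E_0}f(Tx)^2\pi(x)\,dx\le\frac{2^d}{c_0M}\|f\|_2^2\le\tfrac1{32}\|f\|_2^2. \tag{5}$$

We compare $f(x)$ with $f(Tx)$ through an intermediate point. Let $G=\{z\in D:\|z-m\|_\Sigma\le1\}$, and for $x\in E_0$ let $S_x=(1-u)x+uG$. Admissibility gives $\mathrm{vol}(S_x)\ge u^d\sqrt{\det\Sigma}/r$.

For $z\in S_x$, (2) gives $\pi(z)\ge c_0\pi(x)$. The points $x$, $Tx$ and $z$ lie within distance $R+3RM$ of $m$ in the norm $\|\cdot\|_\Sigma$. So $q_\Sigma(x,z)$ and $q_\Sigma(Tx,z)$ are at least $c/\sqrt{\det\Sigma}$. Averaging over $z\in S_x$,
$$\begin{aligned}(f(x)-f(Tx))^2\pi(x)&\le\frac{2\pi(x)}{\mathrm{vol}(S_x)}\int_{S_x}\big[(f(x)-f(z))^2+(f(Tx)-f(z))^2\big]dz\\&\le Cru^{-d}\big(e_f(x)+e_f(Tx)\big).\end{aligned}$$
The integral of this over $E_0$ is at most $Cru^{-d}\mathcal E(f)\le\frac K2\mathcal E(f)$. Together with (5), this proves (4).

Now let $\Phi$ be multiplication by $1+1_{E_0}/K$. Apply (4) to $P^{1/2}f$ and use $\mathcal E(P^{1/2}f)\le\mathcal E(f)$. This gives
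$$\langle f,P^{1/2}\Phi P^{1/2}f\rangle\le\langle f,Pf\rangle+\frac{\|f\|_2^2}{16K}+\mathcal E(f)=\Big(1+\frac1{16K}\Big)\|f\|_2^2.$$
If $N_0$ counts the visits of $Y_1,\dots,Y_L$ to $E_0$, then
$$\mathbb E(1+1/K)^{N_0}=\langle1,(P^{1/2}\Phi P^{1/2})^L1\rangle\le e^{L/(16K)}.$$
Markov's inequality gives $\Pr(N_0\ge L/4)\le e^{-L/(16K)}\le e^{-r/16}$. The probability of any visit to $D^c$ is at most $L\pi(D^c)$. Both terms are negligible. ∎

**Theorem 3.** *Let $a=4d(p+2)+3d$. From every start, almost surely, $r_n^{-a}I\preceq\Sigma_n\preceq r_n^3I$ for all large $n$.*

**Proof.** By Lemma 3 we may use a reference start, and Lemma 5 gives the upper bound. We first show that, almost surely, $\rho_n\ge\frac12$ at all large $n$ where the model is $n$-thin.

Write $L=L_n$. For an admissible thin model, call $x$ bad if the frozen chain from $x$ has probability above $\frac14$ of spending at least $L/4$ of its next $L$ steps in $E$. By Lemma 6 and Markov's inequality, bad points have negligible mass. By Lemmas 4 and 5, $X_n$ is not bad at any large thin time.

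At such a time, apply Lemma 2 with $\tau=n^{-1/2}$. With conditional probability at least $\frac12$, the coupling succeeds and the frozen chain spends at least $3L/4$ steps outside $E$. Consider this event. If $\Gamma_n>\tau$, the model is refuted because $n$ is large. Otherwise the chains agree throughout, and
$$\sum_{k=n}^{n+L-1}\|X_{k+1}-m_n\|_{\Sigma_n}^2\ge48dL.$$

Let $Q=\sum_{k=n}^{n+L-1}\|\Delta_k\|_{\Sigma_n}^2$. By (1), $\|m_k-m_n\|_{\Sigma_n}\le\sqrt{LQ}/n$ in this range. The left side above is thus at most $(1+L/n)^2Q\le\frac32Q$, so $Q\ge32dL$. Since $\beta_k\ge\frac12$ and $\det(I+H)\ge1+\operatorname{tr}H$ for $H\succeq0$,
$$\Gamma_n\ge\log\Big(1+\frac Q{2n}\Big)\ge\frac{8dL}n.$$
So the model is refuted in this case too.

Now suppose $i$ is large and the models at $n_i,\dots,n_{k-1}$ are all thin. Since $\sum_{j=i}^{k-1}w_j\ge\log(n_k/n_i)$, Lemma 1 gives
$$\det\Sigma_{n_k}\ge e^{-\Xi}(n_k/n_i)^{3d}\det\Sigma_{n_i}. \tag{6}$$
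But $\det\Sigma_n\le r_n^{3d}$, so infinitely many blocks begin with a model that is not thin.

Given a large $n$, go back to the last such block start. The determinant there is at least $u_n^{4d}$. Because $A_k$ is nondecreasing, the determinant loses at most a factor $2^d$ in that block, and another $2^d$ in the block containing $n$. By (6), it loses at most a factor $e^\Xi$ in between. Hence
$$\lambda_{\min}(\Sigma_n)\ge\frac{\det\Sigma_n}{r_n^{3(d-1)}}\ge4^{-d}e^{-\Xi}r_n^{3-a}\ge r_n^{-a}$$
for all large $n$. ∎

## 4 Applications to Monte Carlo Estimation

### 4.1 Main Result

Every covariance in the range of Theorem 3 mixes in polylogarithmic time, in the following sense.

**Lemma 7.** *Let $a'=a(d+2)+2d+2$. Then $\mathrm{Var}_\pi(P_\Sigma^Lf)$ is negligible, uniformly over $r_n^{-a}I\preceq\Sigma\preceq r_n^3I$, $L\ge r_n^{a'}$ and $|f|\le1$.*

**Proof.** Take $n$ large, and write $r=r_n$ and $t=r^{-a}\le u_n$. Extend $f$ by zero outside $\Omega$. Let $\chi$ be a smooth probability density supported in a closed ball $B\subset\operatorname{int}\Omega$, and define
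$$g(x)=\int f((1-t)x+ty)\chi(y)\,dy,\qquad F(x)=\int_B\big(f((1-t)x+ty)-f(x)\big)^2dy.$$
The function $g$ is smooth. Since $\int\nabla\chi=0$,
$$\nabla g(x)=-\frac{1-t}t\int\big(f((1-t)x+ty)-f(x)\big)\nabla\chi(y)\,dy.$$
Thus $(f-g)^2+|\nabla g|^2\le Ct^{-2}F$.

For $x\in D_n$ and $y\in B$, the point $z=(1-t)x+ty$ has $|z-x|\le2rt\le r^{-a/2}$. So $q_\Sigma(x,z)\ge cr^{-3d/2}$, and (2) gives $F(x)\pi(x)\le Ct^{-d}r^{3d/2}e_f(x)$. Outside $D_n$ we use $F\le C$. The Poincaré inequality for $g$ now yields
$$\mathrm{Var}(f)\le2\|f-g\|_2^2+2\mathrm{Var}(g)\le r^{a'-1}\mathcal E(f)+\epsilon_n,$$
where $\epsilon_n=Ct^{-2}\pi(D_n^c)$ is negligible.

Since $P^2\preceq P$, we have $\mathrm{Var}(Pf)\le\mathrm{Var}(f)-\mathcal E(f)$. Therefore
$$\mathrm{Var}(Pf)-\epsilon_n\le(1-r^{1-a'})(\mathrm{Var}(f)-\epsilon_n).$$
As $|Pf|\le1$, we can iterate to get $\mathrm{Var}(P^Lf)\le\epsilon_n+e^{-r}$. ∎

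**Theorem 4.** *Run unregularized AM on a regular target, with any $h>0$ and any start. For every Borel $f$ of at most polynomial growth there is a constant $C$ such that, almost surely,*
$$\frac1n\sum_{k=n_0}^nf(X_k)-\pi(f)=O\Big(\frac{\log^Cn}{\sqrt n}\Big).$$
*A bound of the same form holds for $\Sigma_n-\mathrm{Cov}(\pi)$. In particular, $\inf_n\lambda_{\min}(\Sigma_n)>0$ almost surely. Moreover, the law of $X_n$ converges to $\pi$ in total variation.*

**Proof.** Let $\ell_k=\lceil r_k^{a'}\rceil$, and fix any sequence of Borel functions with $|f_k|\le1$. We claim that almost surely, for all large $k$,
$$X_k\in D_k\quad\text{and}\quad\big|\mathbb E[f_k(X_k)\mid\mathcal F_{k-\ell_k}]-\pi(f_k)\big|\le\frac{\log^Ck}k, \tag{7}$$
where the exponent depends only on $d$ and $p$. The conditional expectation is a fixed function of the state at time $k-\ell_k$. So (7) is an asymptotic property, and Lemma 3 lets us prove it under a reference start.

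Put $n=k-\ell_k$ and $\ell=\ell_k$. For $\Sigma$ in the range of Lemma 7, call $x$ bad if either of the following holds:

- $|P_\Sigma^\ell f_k(x)-\pi(f_k)|>1/n$;
- the frozen chain from $x$ leaves $D_n$ within $\ell$ steps with probability above $1/n$.

Bad points have negligible mass by Lemma 7, stationarity and Markov's inequality. Each large $n$ arises from at most $n$ values of $k$. Lemma 4 and Theorem 3 therefore show that $X_n$ is eventually never bad.

Apply Lemma 2 with $L=\ell$ and $\tau=4\ell r_n^{a+2}/n$. By Lemma 5, $m_n\in D_n$. While the chain stays in $D_n$, each step raises $\log\det A$ by at most $4r_n^{a+2}/n$. So if the coupling succeeds and the frozen chain stays in $D_n$, the chains agree for all $\ell$ steps. The bias in (7) is thus at most $3/n+C\ell\tau$, which proves the claim.

Now return to the given start. Choose $f_k$ to be the indicator of a set attaining the total variation distance between $\mathrm{Law}(X_k)$ and $\pi$. Then (7) and bounded convergence show that this distance tends to zero.

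For the averages, let $g_k=f1_{D_k}$. Then $|g_k|\le b_k$ for a positive, increasing, polylogarithmic sequence $b_k$. Almost surely $g_k(X_k)=f(X_k)$ for large $k$, and $\sum_k|\pi(g_k)-\pi(f)|<\infty$ by Cauchy–Schwarz. Applying (7) to $g_k/b_k$ shows that the conditional biases up to time $n$ sum to $O(\log^Cn)$.

It remains to sum, over large $k\le n$, the terms
$$g_k(X_k)-\mathbb E[g_k(X_k)\mid\mathcal F_{k-\ell_k}]=\sum_{i=0}^{\ell_k-1}\Big(\mathbb E[g_k(X_k)\mid\mathcal F_{k-i}]-\mathbb E[g_k(X_k)\mid\mathcal F_{k-i-1}]\Big).$$
For fixed $i$, the summands are martingale differences in $k$, bounded by $2b_n$. By Azuma's inequality, their sum exceeds $b_n\sqrt n\log n$ in absolute value with negligible probability. A union bound over $i<\ell_n$ and Borel–Cantelli give the stated rate.

Finally, $0\le\beta_k-\frac k{k+1}\le\frac1k$ and $|\Delta_k|=O(r_k)$. Hence
$$\Sigma_n=\frac1n\sum_{k=n_0}^nX_kX_k^\top-m_nm_n^\top+O\Big(\frac{\log^5n}n\Big).$$
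Apply the first part to monomials of degree one and two. The limit $\mathrm{Cov}(\pi)$ is positive definite because $\pi$ has a density. ∎

**Comparison to prior work.** Theorem 2 concerns one dimension, and its law of large numbers concerns one target family. Theorem 4 holds in all dimensions and gives a rate. It also needs neither the contour condition nor the super-exponential tails that [SV10] assumes for $\varepsilon>0$. As in [FP26], we control averages along the trajectory without first showing that the model converges. Here convergence follows afterwards, because the model is itself an average.

### 4.2 Implications

**Corollary 1.** *Theorem 4 applies to each of the following targets.*

1. *Any density within a constant factor of a log-concave density. This includes Gaussians and all densities bounded above and below on a convex body and zero outside it.*
2. *Any density $e^{-U}$ with $U\in C^2(\mathbb R^d)$, $|\nabla U|$ of polynomial growth, and $\liminf_{|x|\to\infty}\langle\nabla U(x),x\rangle/|x|>0$.*
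3. *Any finite mixture of nondegenerate Gaussians.*

**Proof.** The second condition of Definition 2 is immediate in cases 1 and 2. In case 3 it holds because $|\nabla\log\pi|$ grows at most linearly.

Log-concave densities satisfy a Poincaré inequality [Bob99], and bounded changes of density preserve it. The radial condition in case 2 implies one by [BBCG08]. In case 3, each component $\pi_i$ satisfies one, and
$$(\pi_i(g)-\pi_j(g))^2\int\min\{\pi_i,\pi_j\}\le2\mathrm{Var}_{\pi_i}(g)+2\mathrm{Var}_{\pi_j}(g).$$
The overlaps are positive, so the law of total variance gives the inequality for the mixture. ∎

## 5 Discussion and Future Work

For regular targets, Adaptive Metropolis needs no safeguard against collapse. A thin covariance produces data that contradict it, and retraining on those data widens it again.

The result has limits. It does not cover heavy tails or nonconvex supports, so it omits some of the bounded targets treated in [HST01] with $\varepsilon>0$. It is asymptotic and gives no useful dependence on the dimension. It also relies on weights of order $1/n$. With weights $n^{-\gamma}$ for $\gamma<1$, the update contracts volume faster than any polynomial, and the proof of Lemma 4 fails.

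The bound (3) uses only that each kernel preserves $\pi$ and that the update preserves volume. It therefore holds for any sampler tuned by a measurable function of finitely many running sums, however discontinuous the tuning rule. It would be interesting to know which other safeguards in adaptive Monte Carlo it can remove.
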